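# Exact Asymptotics of the Minimax Error Probability in Lipschitz Regression without Log-Concavity

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08; Secondary 62G20, 60F10.

*Key words and phrases.* Nonparametric regression, Bahadur risk, Chernoff function, sharp large deviations.

**Abstract**

A Lipschitz regression function is estimated at a point from equidistant observations on the line, with i.i.d. errors of known law. The Korostelev–Spokoiny formula for the limiting minimax Bahadur risk is shown to hold for every error law and every tolerance $c>0$, apart from at most one critical value of $c$. If the errors have a positive, locally absolutely continuous density whose score has an exponential moment, the minimax error probability itself is found up to a factor $1+o(1)$. The latter result covers all bounded sequences of tolerances with $nc_n^3\to\infty$.

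## 1 Introduction

Let the data be

$$Y_i=f(i/n)+\xi_i,\qquad i\in\mathbb Z,\tag{1}$$

where the errors $\xi_i$ are independent and have a known law $\mu$. The unknown $f$ lies in the class $\Sigma(L)$ of functions on $\mathbb R$ with Lipschitz constant at most $L>0$. For a tolerance $c>0$, the minimax error probability and the minimax Bahadur risk are

$$R_n(c)=\inf_{\hat f_n}\sup_{f\in\Sigma(L)}P_f\big(|\hat f_n-f(0)|>c\big),\qquad \beta_n(c)=\frac1n\log R_n(c).\tag{2}$$

Let $\xi$ have law $\mu$, and let $\mu_\theta$ be the law of $\xi+\theta$. For $0<s<1$ put $\rho_s(P,Q)=\int(dP)^s(dQ)^{1-s}$ and

$$G(\theta,s)=\log\rho_s(\mu_\theta,\mu_{-\theta})\in[-\infty,0],\tag{3}$$

$$J_c(s)=\frac2L\int_0^cG(\theta,s)\,d\theta,\qquad \beta(c)=\inf_{0<s<1}J_c(s).\tag{4}$$

Korostelev and Spokoiny (1996) proved that $\beta_n(c)\to\beta(c)$ when $\mu$ has a density $e^{-H}$, where $H$ is finite, strictly convex and continuously differentiable, and $H'/H\to0$ at infinity. We improve this theorem in two ways.

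Our first result removes all assumptions on the errors, including the existence of a density. Let $c_*=\sup\{c\ge0:J_c(1/2)>-\infty\}$. Then, **for every probability law $\mu$ and every $c>0$ other than $c_*$,**

$$\lim_{n\to\infty}\beta_n(c)=\beta(c).\tag{5}$$

If $\mu$ has a positive density, then $G(\cdot,1/2)$ is finite and continuous, so $c_*=\infty$ and there is no exception. In general the exception is needed. For the uniform law on $[0,1]$ we have $c_*=1/2$ and $R_n(1/2)=0$, whereas $\beta(1/2)=-1/L$.

Relation (5) determines $R_n(c)$ only up to a factor $e^{o(n)}$. Our second result determines it up to $1+o(1)$, under Cramér's condition on the score.

**Assumption 1.** *The law $\mu$ has a density $p=e^{-H}$, where $H:\mathbb R\to\mathbb R$ is locally absolutely continuous and $Ee^{\lambda|H'(\xi)|}<\infty$ for some $\lambda>0$.*

Under this assumption $J_c$ has a unique minimizer $\alpha=\alpha(c)\in(0,1)$, and $J_c''(\alpha)>0$ (see Section 4.2). We prove that, **under Assumption 1, for every bounded sequence $c=c_n$ with $nc^3\to\infty$,**

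$$R_n(c)=(1+o(1))R_n^*,\qquad R_n^*=\frac{\exp\{n\beta(c)\}}{\alpha^{1-\alpha}(1-\alpha)^{\alpha}\sqrt{2\pi nJ_c''(\alpha)}}.\tag{6}$$

This includes fixed $c$ and the whole zone of moderate deviations. If $nc^3$ stays bounded, then $R_n(c)$ does not tend to zero.

The conditions of Korostelev and Spokoiny give $|H'|\le C+H$ and $\int\sqrt p<\infty$, so they imply Assumption 1 with $\lambda=1/2$. The assumption also holds for Cauchy, Student and Laplace errors, whose scores are bounded. It is preserved when an arbitrary independent variable is added to the error, because the new score is a conditional expectation of the old one.

*Example 1.* For $N(0,\sigma^2)$ errors, (6) reads $R_n(c)\sim(4\pi z)^{-1/2}e^{-z}$, where $z=nc^3/(3L\sigma^2)$.

*Example 2.* The law $\frac12N(-d,1)+\frac12N(d,1)$ satisfies Assumption 1. Here $G(d,s)\ge-\log2$, while $G(d/2,s)\to-\infty$ as $d\to\infty$. Thus $G$ need not be monotone in $\theta$: a larger shift may be harder to detect than a smaller one.

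The criterion (2) is a minimax version of that of Bahadur (1960), and the function (3) goes back to Chernoff (1952). Korostelev (1996) treated Gaussian regression, and Korostelev and Leonov (1996) studied a local version of the criterion over Lipschitz and Hölder classes. Puhalskii and Spokoiny (1998) developed a general large deviation decision theory, which they applied to regression under regularity conditions on the error density. These results concern the logarithm of the error probability.

For Gaussian errors, finer information is available from the theory of affine procedures (Donoho, 1994). Sharp moderate deviation lower bounds in parametric models are due to Ermakov (2012). Compton and Valiant (2025) study when two-point bounds for a location parameter are attainable up to logarithmic factors. We know of no earlier proof of (5) for general laws, or of (6) for non-Gaussian errors.

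The lower bounds below use the two triangular functions of Korostelev and Spokoiny. Their upper bound relies on the convexity of $H$ and the monotonicity of $G$. We replace these properties by a level-crossing argument, of the kind familiar from Modica and Mortola (1977). The design in (1) covers the whole line, so two functions that are hard to distinguish must approach each other away from the origin. Their half-difference then passes through every level in $(0,c)$, with speed at most $L$. A local form of this argument gives the constant in (6).

Our estimator has two stages. The first is a tournament of robust tests, as in Le Cam (1973) and Birgé (1983), with test functions like the detectors of Goldenshluger, Juditsky and Nemirovski (2015). The second inverts a likelihood ratio test for a least favorable pair, an idea of Huber (1968). We analyze it by the tilting method of Bahadur and Rao (1960), a local limit theorem in the manner of Stone (1965), and an upcrossing bound of Rice type.

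Section 2 contains the lower bounds in (5) and (6), and Section 3 the estimators and the upper bounds. The lemmas are proved in Section 4.

## 2 Lower Bounds

**Lemma 1.** *Let $\mu$ be arbitrary and $0<s<1$. Then*

$$e^{G(\theta,s)}=\inf_\varphi\max\big\{Ee^{s\varphi(\xi-\theta)},\,Ee^{-(1-s)\varphi(\xi+\theta)}\big\},$$

*where $\varphi$ ranges over bounded continuous functions. The function $G(\cdot,s)$ is upper semicontinuous, $G(0,s)=0$, and $\sup_{|\theta|\ge\delta}G(\theta,s)<0$ for every $\delta>0$.*

By Hölder's inequality, $\Lambda(s)=\log\rho_s(P,Q)$ is convex and nonpositive. Since $2\Lambda(1/2)\le\Lambda(s)+\Lambda(1-s)$, we have

$$2\log\rho_{1/2}(P,Q)\le\log\rho_s(P,Q)\le0.\tag{7}$$

We need a version of Chernoff's lower bound that requires no regularity.

**Proposition 1.** *Let $P=\bigotimes P_i$ and $Q=\bigotimes Q_i$ be finite products of probability measures, with $g_i=-\log\rho_{1/2}(P_i,Q_i)<\infty$. For $0<\eta<1/2$,*

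$$\log\int\min(dP,dQ)\ge\frac1{1-\eta}\min_{\eta\le s\le1-\eta}\Lambda(s)-\frac3\eta\Big(\sum_i(1+g_i^2)\Big)^{1/2}.$$

**Proof.** Let $s$ attain the minimum, and put $d\Pi=e^{-\Lambda(s)}(dP)^s(dQ)^{1-s}$. Under $\Pi$ the variables $l_i=\log(dP_i/dQ_i)$ are finite and independent. Their sum $l$ has mean $\Lambda'(s)$, and

$$\int\min(dP,dQ)=e^{\Lambda(s)}E_\Pi\exp\{-\max(sl,(s-1)l)\}.$$

By Jensen's inequality, the logarithm of this expression is at least

$$\Lambda(s)-\max\{s\Lambda'(s),(s-1)\Lambda'(s)\}-(\operatorname{Var}_\Pi l)^{1/2}.$$

If $\Lambda'(s)>0$, then $s=\eta$, and convexity gives $\Lambda(s)+(1-\eta)\Lambda'(s)\le0$. The case $\Lambda'(s)<0$ is symmetric. So the maximum above is at most $\eta|\Lambda(s)|/(1-\eta)$.

By (7), $E_\Pi e^{\pm\eta l_i}\le1/\rho_s(P_i,Q_i)\le e^{2g_i}$. Hence $\Pi(\eta|l_i|>2g_i+x)\le2e^{-x}$ and $\eta^2E_\Pi l_i^2\le8(1+g_i^2)$, which bounds the variance. ∎

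Put $u_b(t)=(b-L|t|)_+$. If $b>c$, no number is within $c$ of both $b$ and $-b$. Therefore

$$R_n(c)\ge\int\min\{\omega\,dP_{u_b},(1-\omega)\,dP_{-u_b}\},\qquad0<\omega<1.\tag{8}$$

When $\mu$ has a density, (8) also holds for $b=c$, by continuity in total variation.

By passing to subsequences, it is enough to prove (6) in the following setting, which we call the *regular case*: Assumption 1 holds, $c=c_n\to c_0\in[0,\infty)$, and $N=nc^3\to\infty$. In this case we write

$$a_i=c-L|i|/n,\qquad \tau=\log\frac{1-\alpha}{\alpha},\qquad Z(\theta)=\sum_i\big[H(Y_i-\theta+a_i)-H(Y_i-\theta-a_i)\big].$$

All sums involving $a_i$ run over $|i|<nc/L$. Note that $Z(0)=\log(dP_{u_c}/dP_{-u_c})$.

We shall also use the *reflection* $(Y,f,\xi)\mapsto(-Y,-f,-\xi)$. It preserves Assumption 1 and $R_n^*$. It replaces $G(\theta,s)$, $\alpha$, $\tau$, $Z(\theta)$ by $G(\theta,1-s)$, $1-\alpha$, $-\tau$, $-Z(-\theta)$, respectively.

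**Lemma 2.** *In the regular case, $P_{-u_c}(Z(0)\ge\tau)$ and $P_{-u_c}(Z(0)>\tau)$ both equal $(1+o(1))R_n^*$.*

**Theorem 1.** *(a) For every $\mu$ and every $c>0$ other than $c_*$, $\liminf\beta_n(c)\ge\beta(c)$.*

*(b) In the regular case, $R_n(c)\ge(1+o(1))R_n^*$.*

**Proof.** (a) For $c>c_*$ we have $\beta(c)=-\infty$, so let $c<c'<c_*$. Since $G$ may be discontinuous, we average over the height of the triangle. For $\psi\in L^1(0,c')$ and $b\in(c,c')$, put

$$A_n\psi(b)=\frac1n\sum_{|i|<nb/L}\psi(b-L|i|/n).$$

Then $A_n\psi(b)\to\frac2L\int_0^b\psi$ in $L^1(c,c')$. This is clear for $\psi$ continuous on $[0,c']$, and it extends to all $\psi$ because the operator norms are at most $2c'/L+1$.

Let $g=-G(\cdot,1/2)$. Apply this convergence to the functions $G(\cdot,s)$ with rational $s$, which are integrable by (7), and to $g1_{\{g>r\}}$ with $r\in\mathbb N$. From a subsequence realizing $\liminf\beta_n(c)$, extract one along which all these sums converge for almost every $b$. Fix such a $b$.

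Use Proposition 1 for the coordinates $|i|<nb/L$ of $P_{u_b}$ and $P_{-u_b}$. The other coordinates have identical laws. The convex functions $\Lambda/n$ converge to $J_b$ at rational points, hence uniformly on $[\eta,1-\eta]$. Also

$$\frac1n\Big(\sum(1+g_i^2)\Big)^{1/2}\le O\big((1+r)n^{-1/2}\big)+A_n(g1_{\{g>r\}})(b),$$

and the left side tends to zero because $r$ is arbitrary. By (8) and (7),

$$\liminf\beta_n(c)\ge\frac{\beta(b)}{1-\eta}\ge\frac1{1-\eta}\Big(\beta(c)-\frac4L\int_c^{c'}g\Big).$$

Let $\eta\downarrow0$ and $c'\downarrow c$.

(b) Take $b=c$ and $\omega=\alpha$ in (8). This gives

$$R_n(c)\ge(1-\alpha)P_{-u_c}(Z(0)\ge\tau)+\alpha P_{u_c}(Z(0)<\tau).$$

Both probabilities are $(1+o(1))R_n^*$, by Lemma 2 and its reflection. ∎

**Remark.** Under Assumption 1, Lemma 6 below gives $G(\theta,1/2)\ge-C\theta^2$ on bounded intervals. Together with (8) and the inequality $\int\min(dP,dQ)\ge\frac12\rho_{1/2}(P,Q)^2$, this shows that $R_n(c_n)$ stays away from zero when $nc_n^3$ is bounded.

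## 3 Efficient Estimators for Lipschitz Regression

Give $\Sigma(L)$ the topology of locally uniform convergence. Closed subsets on which $|u(0)|$ is bounded are then compact. For fixed $s\in(0,1)$, put

$$\Phi(u)=\int_{-\infty}^\infty G(u(t),s)\,dt,\qquad u\in\Sigma(L).$$

This functional is upper semicontinuous, by Lemma 1 and Fatou's lemma.

**Lemma 3.** *Let $\mu$ be arbitrary. If $u\in\Sigma(L)$ and $u(0)\ge c>0$, then $\Phi(u)\le J_c(s)$. If the two sides are equal and finite, then $u=u_c$.*

The first stage of the estimator is a finite list of plausible regression functions.

**Proposition 2.** *Let $\mu$ be arbitrary, let $B<0$, and let $\mathcal U$ be a closed subset of $\Sigma(L)$ on which $\Phi<B$. For any $\delta,T_0>0$ there is a nonempty finite set $\mathcal F_n\subset\Sigma(L)$, determined by the data, with the following properties.*

*(a) $(h_1-h_2)/2\notin\mathcal U$ for all $h_1,h_2\in\mathcal F_n$.*

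*(b) Outside an event of $P_f$-probability $O(e^{nB})$, uniformly in $f\in\Sigma(L)$, some $h\in\mathcal F_n$ satisfies $\max_{|t|\le T_0}|h(t)-f(t)|\le\delta$.*

**Proof.** Let $\tilde Y$ be a median of $Y_1,\dots,Y_n$. For a large constant $A$,

$$P_f(|\tilde Y-f(0)|>A)\le2^nP(|\xi|>A-L)^{n/2}\le e^{nB}.$$

The set $\mathcal K=\{u\in\mathcal U:|u(0)|\le A+1\}$ is compact. The functions $G_k(\theta)=\sup_y[G(y,s)-k|y-\theta|]$ are Lipschitz and nonpositive, and they decrease to $G(\cdot,s)$. So the continuous functionals $\int_{-k}^kG_k(u(t))dt$ decrease to $\Phi(u)$. By compactness, one of them, with an integer $k\ge T_0$, has supremum less than $B$ on $\mathcal K$. Its Riemann sums converge uniformly on $\mathcal K$. Hence, for some $\gamma>0$ and all large $n$,

$$\sum_{|i|\le kn}\big[G_k(u(i/n))+\gamma\big]\le nB,\qquad u\in\mathcal K.\tag{9}$$

For each $\theta$, Lemma 1 gives a bounded continuous $\varphi_\theta$ such that

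$$\max\big\{Ee^{s\varphi_\theta(\xi-\theta+y)},\,Ee^{-(1-s)\varphi_\theta(\xi+\theta+y)}\big\}<e^{G_k(\theta)+\gamma}\tag{10}$$

at $y=0$. By continuity, the same function works in a neighborhood of $(\theta,0)$. Using a finite cover, we may choose the $\varphi_\theta$ and a number $0<\delta_1\le\min(\delta,1)$ so that (10) holds for all $|\theta|\le A+1+kL$ and $|y|\le\delta_1$.

Take a finite $\delta_1/2$-net of $\{h\in\Sigma(L):h(0)=0\}$ for the uniform norm on $[-k,k]$, and shift its elements by all integer multiples of $\delta_1$. This gives a $\delta_1$-net $\mathcal N\subset\Sigma(L)$. The number of $h\in\mathcal N$ with $h(0)$ in any given interval of length $4A+2$ is at most a constant $M_0$.

Call $h\in\mathcal N$ a candidate if $|h(0)-\tilde Y|\le A+1$. For each ordered pair of candidates with $u=(h_1-h_2)/2\in\mathcal U$, and hence $u\in\mathcal K$, compute

$$T=\sum_{|i|\le kn}\varphi_{u(i/n)}\Big(Y_i-\frac{h_1(i/n)+h_2(i/n)}2\Big).$$

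Discard $h_2$ if $T\ge0$, and discard $h_1$ otherwise. Let $\mathcal F_n$ consist of the candidates that are never discarded, or of the zero function if there are none. Then (a) holds; note that $0\notin\mathcal U$, since $B<0$.

If $f$ is within $\delta_1$ of $h_2$ on $[-k,k]$, then $P_f(T\ge0)\le E_fe^{sT}\le e^{nB}$ by (9) and (10). Likewise, $P_f(T<0)\le e^{nB}$ if $f$ is within $\delta_1$ of $h_1$.

Now fix $h\in\mathcal N$ within $\delta_1$ of $f$. When $|\tilde Y-f(0)|\le A$, this $h$ is a candidate, and all candidates lie in a nonrandom set of at most $M_0$ functions. Thus $P_f(h\notin\mathcal F_n)\le(2M_0+1)e^{nB}$. ∎

**Theorem 2.** *For every $\mu$ and every $c>0$, $\limsup\beta_n(c)\le\beta(c)<0$.*

**Proof.** Lemma 1 gives $\beta(c)<0$. Let $\beta(c)<B<0$. By monotone convergence, there are $s$ and $\delta\in(0,c)$ with $J_{c-\delta}(s)<B$. By Lemma 3, Proposition 2 applies to $\mathcal U=\{u:u(0)\ge c-\delta\}$.

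The values $h(0)$, $h\in\mathcal F_n$, span an interval of length less than $2(c-\delta)$. Its midpoint is within $c$ of $f(0)$ outside an event of probability $O(e^{nB})$. Let $B\downarrow\beta(c)$. ∎

Theorems 1(a) and 2 prove (5). We turn to the regular case. Let $W(\varepsilon)$ be the set of vectors $w=(w_i)_{|i|<nc/L}$ such that

$$0\le w_i\le\varepsilon,\qquad w_0\le w_1\le w_2\le\cdots,\qquad w_0\le w_{-1}\le w_{-2}\le\cdots.$$

For $f\in\Sigma(L)$, define

$$w_i^\pm=L|i|/n\mp\big(f(i/n)-f(0)\big).$$

These vectors measure how far $f$ is from the functions $f(0)\pm L|t|$. By the Lipschitz condition, both belong to $W(2c)$.

The next lemma says that the first stage leaves only a short interval of uncertainty, and that this interval matters only when $f$ is close to one of these two functions.

**Lemma 4.** *In the regular case, for every $\varepsilon>0$ there are statistics $\theta_-\le\theta_+\le\theta_-+\varepsilon$ such that the following statements hold outside an event of $P_f$-probability $o(R_n^*)$, uniformly in $f\in\Sigma(L)$.*

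*(a) $\theta_-\le f(0)+c$ and $\theta_+\ge f(0)-c$.*

*(b) If $\theta_+>f(0)+c$, then $w^+\in W(\varepsilon)$. If $\theta_-<f(0)-c$, then $w^-\in W(\varepsilon)$.*

For the second stage, put

$$\ell(a,x)=H(x)-H(x-2a),\qquad S_w(y)=\sum_i\ell(a_i,\xi_i-w_i-y),\qquad\langle a,w\rangle=\sum_ia_iw_i.$$

**Lemma 5.** *In the regular case, there are $\varepsilon_0,\kappa>0$ such that, uniformly in $w\in W(\varepsilon_0)$,*

$$P\Big(\max_{0\le y\le\varepsilon_0}S_w(y)\ge\tau\Big)\le R_n^*\big(e^{-\kappa\langle a,w\rangle}+o(1)\big).$$

Choose $\varepsilon_0$ and $\kappa$ to serve both the model and its reflection. Take $\theta_\pm$ from Lemma 4 with $\varepsilon=\varepsilon_0$, and define

$$f_n^*=\max\{\theta\in[\theta_-,\theta_+]:Z(\theta)\ge\tau\},$$

with $f_n^*=\theta_-$ if this set is empty.

**Theorem 3.** *In the regular case,*

$$\sup_{f\in\Sigma(L)}P_f\big(|f_n^*-f(0)|>c\big)\le(1+o(1))R_n^*.$$

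**Proof.** Work outside the exceptional event of Lemma 4. Suppose that $f_n^*=f(0)+c+y$ with $y>0$. Then $\theta_-\le f(0)+c<f_n^*\le\theta_+$. It follows that $y\le\varepsilon_0$, $w^+\in W(\varepsilon_0)$ and $Z(f_n^*)\ge\tau$. Since

$$Y_i-f_n^*+a_i=\xi_i-w_i^+-y,$$

we have $Z(f_n^*)=S_{w^+}(y)$. The vector $w^+$ is nonrandom, so Lemma 5 bounds the probability of this error.

If $f_n^*<f(0)-c$, then $f_n^*<\theta_+$, and the continuity of $Z$ gives $Z(f_n^*)\le\tau$. The same argument now applies in the reflected model, with $w^-$ in place of $w^+$. Therefore, uniformly in $f$,

$$P_f(|f_n^*-f(0)|>c)\le R_n^*\big(e^{-\kappa\langle a,w^+\rangle}+e^{-\kappa\langle a,w^-\rangle}+o(1)\big).$$

Both inner products are nonnegative. Their sum is $2\sum a_i(c-a_i)\asymp nc^3\to\infty$, whatever $f$ is. Hence the two exponentials add up to at most $1+o(1)$. ∎

Theorems 1(b) and 3 prove (6).

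## 4 Proof of Lemmas

### 4.1 Proof of Lemma 1

Let $P=\mu_\theta$ and $Q=\mu_{-\theta}$. Hölder's inequality gives

$$\rho_s(P,Q)\le\Big(\int e^{-(1-s)\varphi}dP\Big)^s\Big(\int e^{s\varphi}dQ\Big)^{1-s}.$$

Conversely, let $\varphi$ be $\log(dP/dQ)\in[-\infty,\infty]$ truncated to $[-r,r]$. The two integrals are then at most $\rho_s+e^{-(1-s)r}$ and $\rho_s+e^{-sr}$. Approximate $\varphi$ in $L^1(P+Q)$ by continuous functions bounded by $r$, and let $r\to\infty$. This proves the formula.

An infimum of continuous functions is upper semicontinuous. For $\theta\ne0$ we have $P\ne Q$, so $G(\theta,s)<0$. Finally,

$$\rho_s(P,Q)\le P((-\infty,0])^s+Q((0,\infty))^{1-s}\to0\quad\text{as }\theta\to+\infty,$$

and a symmetric bound applies as $\theta\to-\infty$. These facts give the last assertion. ∎

### 4.2 Proof of Lemma 2

We first study the tilted laws, in enough generality to prove Lemma 5 as well. Put

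$$M(a,v,s)=\log\int p(x+v)e^{s\ell(a,x)}dx,\qquad\nu(dx)=p(x+v)e^{s\ell(a,x)-M(a,v,s)}dx.$$

Then $M(a,0,s)=G(a,s)$ and $M(0,v,s)=0$. From now on, letter subscripts on $M$ and $G$ denote partial derivatives. Let $X$ have law $\nu$, and let $I=\operatorname{Var}H'(\xi)$. We have $I>0$, since $H$ cannot be affine.

**Lemma 6.** *Let Assumption 1 hold, and fix $\bar c>0$ and $0<\eta<1/2$. There is $\varepsilon_1>0$ such that the following statements hold for $(a,v,s)\in[0,\bar c]\times[0,\varepsilon_1]\times[\eta,1-\eta]$.*

*(a) The function $M$ and the law of $\ell(a,X)$ depend continuously on $(a,v,s)$, and this law is nonlattice for $a>0$. Moreover,*

$$E|\ell(a,X)|^3\le Ca^3,\qquad EH'(X)^2+EH'(X-2a)^2\le C,$$

*and $M_{ss}=\operatorname{Var}\ell(a,X)=a^2\sigma^2(a,v,s)$, where $\sigma^2$ is continuous and positive.*

*(b) $M_v=sE[H'(X-2a)-H'(X)]=aK(a,v,s)$, where $K$ is continuous and $K(0,0,s)=-2sI$.*

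*(c) $G_\theta(a,s)=2(1-s)aK(a,0,s)$, and $G_s(a,s)$ is Lipschitz in $a$, uniformly in $s$.*

**Proof.** We begin with an estimate of the kind used by Cruzeiro (1983). Define $\varepsilon_1$ by $\lambda/(2\varepsilon_1)=1+2/\eta$, and put $D(x)=\int_{-\varepsilon_1}^{\varepsilon_1}|H'(x+y)|dy$. For $|y|\le\varepsilon_1$,

$$p(x)e^{-D(x)}\le p(x+y)\le p(x)e^{D(x)}.$$

The left inequality and Jensen's inequality give

$$Ee^{2D(\xi)/\eta}=\int pe^{-D}e^{\lambda D/(2\varepsilon_1)}\le\frac1{2\varepsilon_1}\int_{-\varepsilon_1}^{\varepsilon_1}\!\int p(x+y)e^{\lambda|H'(x+y)|}dx\,dy<\infty.$$

For a Borel set $A$, Hölder's inequality with exponents $2/(1-s)$, $2/(1-s)$, $1/s$ now yields

$$\int_Ap(x+v)e^{s\ell(a,x)}dx\le\int_Ae^{D(x)}p^{1-s}(x)p^s(x-2a)\,dx\le C\min\{\mu(A),\mu_{2a}(A)\}^{\eta/2}.\tag{11}$$

The first integrand is continuous in $(a,v,s)$ for each $x$. By (11), its ratio to $p$ is uniformly $\mu$-integrable. Hence $M$ is continuous and bounded, $\nu$ is continuous in total variation, and $\nu(A)$ obeys the bound in (11) with another constant.

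We have $\mu(\ell>t)\le e^{-t}$ and $\mu_{2a}(\ell<-t)\le e^{-t}$. By Assumption 1, $H'(\cdot-2a)$ has exponential tails under $\mu_{2a}$. For $|y|\le\varepsilon_1$, the Cauchy–Schwarz inequality gives

$$\mu(|H'(\cdot+y)|>t)\le(Ee^{2D(\xi)})^{1/2}\mu(|H'|>t)^{1/2}.$$

By (11), therefore, $\ell(a,X)$, $H'(X-2a)$ and $H'(X+y)$, $|y|\le\varepsilon_1$, have uniformly exponential tails.

Put $U(x)=\ell(a,x)/a$, with $U=2H'$ at $a=0$. Each moment of $U(X)$ is uniformly bounded. For $2a>\varepsilon_1$ this follows from the tails of $\ell$, and for $0<2a\le\varepsilon_1$ from $U(x)=a^{-1}\int_0^{2a}H'(x-y)dy$.

The functions $U$, $H'$, $H'(\cdot+v)$ and $H'(\cdot-2a)$ depend continuously on the parameters, in the sense of convergence in measure on bounded intervals. Consequently their joint law under $\nu$, and all their mixed moments, are continuous.

For $a>0$ the function $\ell(a,\cdot)$ is continuous, and it is nonconstant because $p$ cannot be periodic. Since $\nu$ has a positive density, the support of $\ell(a,X)$ is a nondegenerate interval. For $a=0$, the function $U=2H'$ is not almost everywhere constant. This proves (a), with $\sigma^2=\operatorname{Var}U(X)$.

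Absolute continuity, Fubini's theorem and the continuity of the mixed moments justify differentiation under the integral. We obtain the continuous derivatives

$$M_v=-EH'(X+v),\qquad M_a=2sEH'(X-2a),$$

$$M_{va}=-2s\operatorname{Cov}\big(H'(X+v),H'(X-2a)\big).$$

Since $M_v(0,v,s)=0$, we may take $K(a,v,s)=\int_0^1M_{va}(ta,v,s)dt$. Differentiating instead the expression $e^M=\int p(x)e^{s\ell(a,x-v)}dx$ gives $M_v=sE[H'(X-2a)-H'(X)]$. This proves (b).

At $v=0$ these identities give $M_v=M_a/2+sM_v$, which is the formula in (c). Finally, $G_s(a,s)=E\ell(a,X)$ at $v=0$. Its derivative in $a$ is $2EH'(X-2a)+2s\operatorname{Cov}(\ell(a,X),H'(X-2a))$, which is bounded. ∎

*The minimizer.* By Lemma 6,

$$J_c''(s)=\frac2L\int_0^c\theta^2\sigma^2(\theta,0,s)\,d\theta>0.$$

Since $p>0$, dominated convergence and (7) show that $J_c(s)\to0$ as $s\to0$ or $s\to1$. So $J_c$ has a unique minimizer $\alpha(c)$, and $J_c'(\alpha)=0$.

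In the regular case, $c^{-3}J_c(s)$ converges to $c_0^{-3}J_{c_0}(s)$ if $c_0>0$. If $c_0=0$, it converges to $-4Is(1-s)/(3L)$, by Lemma 6(b),(c). By convexity, $\alpha(c_n)$ converges to the unique minimizer of the limit. We therefore fix $\bar c$ and $\eta$ with $c_n\le\bar c$ and $\alpha(c_n)\in[\eta,1-\eta]$, and omit the argument $s=\alpha$ from $M$, $K$ and $\sigma^2$.

Put $V=nJ_c''(\alpha)$. The function $\beta$ is continuous by (7), with $\beta(0)=0$. Since $nc\to\infty$, we have

$$\sum a_i^j\asymp nc^{j+1}\ \ (0\le j\le3),\qquad V\asymp N,\qquad R_n^*\asymp\frac{e^{n\beta(c)}}{\sqrt N},\qquad\frac{\log R_n^*}n\to\beta(c_0).\tag{12}$$

*Three sums.* We claim that

$$\sum G(a_i,\alpha)=n\beta(c)+o(1),\qquad\sum G_s(a_i,\alpha)=O(1),\qquad\sum a_i^2\sigma^2(a_i,0)\sim V.\tag{13}$$

Extend $G(\cdot,\alpha)$ from $[0,\bar c]$ by zero to the left. By Lemma 6(c), its derivative has a modulus of continuity that does not depend on $n$. The first sum is $2n/L$ times the trapezoidal sum for this function on the grid $c,c-L/n,\dots$. Each of the $O(n)$ relevant cells has quadrature error $o(n^{-2})$, which proves the first relation.

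For the Lipschitz function $G_s(\cdot,\alpha)$ the error per cell is $O(n^{-2})$. Since $J_c'(\alpha)=0$, the second relation follows. The third follows from the uniform continuity and positivity of $\sigma^2$, since $nc\to\infty$.

*A local limit theorem.* Let $w$ have entries in $[0,\varepsilon_1]$. Write $S=S_w(0)$ and define

$$d\Pi_w=\exp\Big\{\alpha S-\sum M(a_i,w_i)\Big\}dP.$$

Under $\Pi_w$ the variables $\xi_i-w_i$ are independent, with the laws $\nu$ that correspond to $(a_i,w_i,\alpha)$. Let $m_w$ and $V_w\asymp N$ be the mean and variance of $S$. All the estimates below are uniform in $w$.

Let $\chi_i$ be the characteristic function of the $i$th summand, and fix $T>0$. There is $\gamma>0$ such that

$$|\chi_i(t)|\le e^{-\gamma a_i^2t^2},\qquad|t|\le T.$$

When $a_i|t|$ is below a small constant $t_0$, this follows from Taylor's formula and Lemma 6(a). On the compact set of parameters with $a|t|\ge t_0$ and $|t|\le T$, the modulus is continuous and less than one, so the bound holds there too.

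The Lyapunov ratio is $O(\sum a_i^3/N^{3/2})=o(1)$, so $(S-m_w)/\sqrt{V_w}$ is asymptotically standard normal. Let $q$ be a continuous integrable function whose Fourier transform has compact support. Fourier inversion and dominated convergence give, uniformly in $x$,

$$\sqrt{2\pi V_w}\,E_{\Pi_w}q(S-x)=e^{-(x-m_w)^2/(2V_w)}\int q+o(1).$$

The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close (Selberg's functions; see Vaaler, 1985). Hence, for fixed $d>0$ and any interval $\Delta$ with endpoints $x$ and $x+d$,

$$\sqrt{2\pi V_w}\,\Pi_w(S\in\Delta)=d\,e^{-(x-m_w)^2/(2V_w)}+o(1),$$

again uniformly in $x$.

Now $P(S\ge x)=e^{\sum M(a_i,w_i)}E_{\Pi_w}[e^{-\alpha S};S\ge x]$. Split $[x,\infty)$ into intervals of length $d$. The error terms are summable because of the factor $e^{-\alpha S}$. Letting $n\to\infty$ and then $d\downarrow0$, we obtain, uniformly for bounded $x$,

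$$P(S_w(0)\ge x)=\frac{\exp\{\sum M(a_i,w_i)-\alpha x\}}{\alpha\sqrt{2\pi V_w}}\Big(e^{-m_w^2/(2V_w)}+o(1)\Big).\tag{14}$$

The same holds for $P(S_w(0)>x)$.

Under $P_{-u_c}$ we have $Z(0)=S_0(0)$. Take $w=0$ and $x=\tau$ in (14). By (13), $\sum M(a_i,0)=n\beta(c)+o(1)$, $m_0=O(1)$ and $V_0\sim V$. Since $e^{-\alpha\tau}/\alpha=\alpha^{\alpha-1}(1-\alpha)^{-\alpha}$, Lemma 2 follows. ∎

### 4.3 Proof of Lemma 3

Put $g=-G(\cdot,s)$. We may assume that $\Phi(u)>-\infty$. By Lemma 1, this forces $\liminf_{t\to\infty}|u(t)|=0$. So the number $\iota(\theta)$ of solutions $t>0$ of $u(t)=\theta$ is at least one for $0<\theta<u(0)$. The change of variables formula for Lipschitz functions gives

$$L\int_0^\infty g(u(t))\,dt\ge\int_0^\infty g(u(t))|u'(t)|\,dt=\int g(\theta)\iota(\theta)\,d\theta\ge\int_0^cg(\theta)\,d\theta.$$

The same holds on the negative half-line, which proves the inequality.

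Suppose that equality holds with a finite value. Since $g>0$ away from zero, $\iota=1_{(0,c)}$ almost everywhere, and $|u'|=L$ almost everywhere on $\{u\ne0\}$. Thus $u(0)=c$, and the total variation of $u$ on $[0,\infty)$ is $\int\iota=c$. It follows that $u$ decreases from $c$ to zero, with slope $-L$ while it is positive. The same argument applies for $t<0$, so $u=u_c$. ∎

### 4.4 Proof of Lemma 4

Suppose first that $c_0=0$. Theorem 2, with tolerance $\varepsilon/2$, gives an interval $[\theta_-,\theta_+]$ of length $\varepsilon$ that misses $f(0)$ with exponentially small probability. By (12), this probability is $o(R_n^*)$. Statement (a) follows, and (b) holds as soon as $2c\le\varepsilon$.

Now let $c_0>0$. Take $s=\alpha(c_0)$, $\varepsilon'=\varepsilon/6$ and $T_0=(c_0+1)/L$. Let $\|\cdot\|$ be the uniform norm on $[-T_0,T_0]$. We claim that, for some $\delta\in(0,\varepsilon')$, we have $\Phi<\beta(c_0)-\delta$ on the closed set

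$$\mathcal U=\{u\in\Sigma(L):u(0)\ge c_0-2\delta,\ \|u-u_{c_0}\|\ge\varepsilon'\}.$$

Otherwise there are functions $u^{(j)}$ with $\|u^{(j)}-u_{c_0}\|\ge\varepsilon'$, $\liminf u^{(j)}(0)\ge c_0$ and $\liminf\Phi(u^{(j)})\ge\beta(c_0)$. Since $J_{c_0+1}(s)<\beta(c_0)$, Lemma 3 shows that $u^{(j)}(0)$ is bounded. By upper semicontinuity, a limit point of the sequence contradicts the equality case of Lemma 3. This proves the claim.

Apply Proposition 2 with these $\mathcal U$, $\delta$, $T_0$ and with $B=\beta(c_0)-\delta$. By (12), its exceptional probability is $o(R_n^*)$. Let $n$ be so large that $|c-c_0|\le\min(\delta,1)$. Let $h_+$ and $h_-$ be elements of $\mathcal F_n$ with the largest and the smallest value at zero, and put $b_\pm=h_\pm(0)\pm\delta$. Outside the exceptional event, some $h\in\mathcal F_n$ has $\|h-f\|\le\delta$, so $b_-\le f(0)\le b_+$.

If $b_+-b_-\le2c$, put $\theta_-=\theta_+=(b_-+b_+)/2$. This point is within $c$ of $f(0)$, so (a) and (b) hold.

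Otherwise put $\theta_-=b_-+c$ and $\theta_+=b_+-c$. Then (a) holds. Since $(h_+-h_-)/2\notin\mathcal U$, its value at zero is less than $c_0+\varepsilon'$. Hence

$$0<\theta_+-\theta_-\le2\varepsilon'+4\delta\le\varepsilon.$$

If $\theta_+>f(0)+c$, then $h_+(0)>f(0)+2c-\delta$. The function $u=(h_+-h)/2$ then has $u(0)>c-\delta\ge c_0-2\delta$. It is not in $\mathcal U$, so $\|u-u_{c_0}\|<\varepsilon'$. For $|t|\le c/L$ we get

$$\begin{aligned}f(t)&\ge h_+(t)-2u(t)-\delta\\&\ge\big(f(0)+2c-\delta-L|t|\big)-2\big(c-L|t|+\delta+\varepsilon'\big)-\delta\\&\ge f(0)+L|t|-\varepsilon.\end{aligned}$$

Thus $w^+\in W(\varepsilon)$. The other half of (b) is symmetric. ∎

### 4.5 Proof of Lemma 5

The derivative $M_v(a,0)$ may be positive, as in Example 2. The main point is that its sums over outer parts of the window are nevertheless negative.

We claim that there are $\kappa>0$ and $0<\varepsilon_0\le\varepsilon_1/2$ such that, for all large $n$, all $j\ge0$ and all $v_i\in[0,2\varepsilon_0]$,

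$$\sum_{i\ge j}M_v(a_i,v_i)\le-\kappa\sum_{i\ge j}a_i.\tag{15}$$

Since $M_v=aK$ and $K$ is uniformly continuous, it is enough to prove this for $v_i=0$, with $2\kappa$ in place of $\kappa$.

By Lemma 6(b), there is $b_0>0$ such that $K(a,0)\le-\eta I$ for $a\le b_0$. This settles the case $a_j\le b_0$. If $a_j>b_0$, then the convergence of Riemann sums and Lemma 6(c) give, uniformly in $j$,

$$\frac{\sum_{i\ge j}a_iK(a_i,0)}{\sum_{i\ge j}a_i}=\frac2{a_j^2}\int_0^{a_j}aK(a,0)\,da+o(1)=\frac{G(a_j,\alpha)}{(1-\alpha)a_j^2}+o(1).$$

The function $G$ is continuous and negative on $[b_0,\bar c]\times[\eta,1-\eta]$, so (15) follows. Since $a_{-i}=a_i$, it also holds for sums over $i\le-j$.

For $w\in W(2\varepsilon_0)$, each set $\{i:w_i>v\}$ is a disjoint union of at most two index sets of these forms. Therefore, by (15) and (13),

$$\begin{aligned}\sum M(a_i,w_i)&=\sum G(a_i,\alpha)+\int_0^{2\varepsilon_0}\sum_{i:\,w_i>v}M_v(a_i,v)\,dv\\&\le n\beta(c)-\kappa\langle a,w\rangle+o(1).\end{aligned}\tag{16}$$

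Let $w\in W(\varepsilon_0)$ and fix $d>0$. We first show that

$$P(S_w(0)\ge\tau-d)\le R_n^*\big(e^de^{-\kappa\langle a,w\rangle}+o(1)\big).\tag{17}$$

If $\langle a,w\rangle\ge\sqrt N$, the left side is $o(R_n^*)$ by (14), (16) and $V_w\asymp V$. Otherwise,

$$\sum a_i^2w_i\le\bar c\sqrt N=o\Big(\sum a_i^2\Big).$$

The uniform continuity of $\sigma^2$ and (13) then give $V_w\sim V$, and (17) again follows from (14) and (16).

It remains to bound the probability of the upcrossing

$$\mathcal A=\Big\{S_w(0)<\tau-d,\ \max_{0\le y\le\varepsilon_0}S_w(y)\ge\tau\Big\}.$$

The path $S_w$ is absolutely continuous. On $\mathcal A$, therefore,

$$\int_0^{\varepsilon_0}\alpha e^{\alpha S_w(y)}(S_w'(y))_+\,dy\ge e^{\alpha\tau}(1-e^{-\alpha d}).$$

Write $w+y$ for the vector $(w_i+y)\in W(2\varepsilon_0)$. Markov's inequality and a change of measure give

$$P(\mathcal A)\le C_d\int_0^{\varepsilon_0}e^{\sum M(a_i,w_i+y)}\,E_{\Pi_{w+y}}(S_w'(y))_+\,dy.\tag{18}$$

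Here $S_w'(y)=\sum[H'(X_i-2a_i)-H'(X_i)]$, with $X_i=\xi_i-w_i-y$. Under $\Pi_{w+y}$ this sum has variance $O(nc)$, by Lemma 6(a). By Lemma 6(b) and (15), its mean is

$$\alpha^{-1}\sum M_v(a_i,w_i+y)\le-\kappa\sum a_i.$$

Since $z_+\le(z-m)^2/(4|m|)$ for $m<0$, the expectation in (18) is $O(nc/\sum a_i)$. By (16), the exponential in (18) is $O(\exp\{n\beta(c)-\kappa y\sum a_i\})$. Integrating in $y$ and using (12), we find

$$P(\mathcal A)=O\Big(e^{n\beta(c)}\frac{nc}{(\sum a_i)^2}\Big)=O\Big(\frac{e^{n\beta(c)}}N\Big)=o(R_n^*),$$

uniformly in $w$. Add this bound to (17) and let $d\downarrow0$. ∎
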